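# Competitive Prediction Against Linear Recurrences Under Additive Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study sequential prediction of a bounded individual signal from its noisy past, under square error, against competitors that are not affected by the noise. The competition class contains every solution of every linear recurrence of order $p$, with no condition on the location, separation or multiplicity of the characteristic roots. We construct a polynomial-time predictor whose expected accumulated error over $n$ samples exceeds that of the best member of this class by $O(p\ln^9 n)$, for all signals, all $p$ and all $n$ at once. No predictor can improve the linear dependence on $p$. The same algorithm competes with switching recurrences. If a $p$th-order linear predictor that sees the clean past has error $L$, the algorithm also attains the minimax error, of order $p+n(L/n)^{1/(2p+1)}$, up to the same logarithmic factor.**

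***Index Terms*—Additive noise, competitive, individual sequences, line spectra, linear recurrences, universal prediction.**

## I. Introduction

We consider a deterministic signal $x[t]$, $|x[t]|\le A_x$, observed as $y[t]=x[t]+z[t]$. The noise is independent identically distributed (i.i.d.), with zero mean, variance $\sigma_z^2$ and $|z[t]|\le A_z$. Its distribution is unknown. A sequential algorithm forms a prediction $\hat x_y[t]$ from $y[1],\ldots,y[t-1]$ and is charged $(x[t]-\hat x_y[t])^2$, a loss that it never observes.

Kozat and Singer [1] showed how to compete in this model with a finite class, with the $p$th-order linear predictors, and with switching linear predictors. Their linear competitors are tuned to the clean signal but operate on the noisy samples. This benchmark is weak on the signals for which linear prediction should work best. For the constant signal $x[t]=A_x$, every such competitor has mean-square error at least $A_x^2\sigma_z^2/(pA_x^2+\sigma_z^2)$ per sample. After the regret of order $p\ln n$ is added, no choice of $p$ guarantees a total error below order $\sqrt n$. Yet this signal is predicted without error from its clean past, and with total error $O(\ln n)$ from its noisy past.

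We ask whether linear predictability of the clean signal can always be exploited efficiently through the noise. For an interval $T$ of integers, let $\mathcal S_p(T)$ be the set of real sequences $f$ on $T$ such that, for some $\boldsymbol w\in\mathbb R^p$,

$$f[t]=\sum_{k=1}^p w_kf[t-k]\qquad\text{whenever } t-p,\ t\in T. \tag{1}$$

Both the coefficients and the initial values are free. The class contains the polynomials of degree below $p$, the signals of period $p$, sums of $\lfloor p/2\rfloor$ damped or growing sinusoids, and the outputs of all autonomous linear systems with $p$ states. We give a polynomial-time algorithm for which

$$E\sum_{t=1}^n(x[t]-\hat x_y[t])^2-\inf_{f\in\mathcal S_p(\{1,\ldots,n\})}\sum_{t=1}^n(x[t]-f[t])^2=O(p\ln^9n) \tag{2}$$

for every bounded $x$. The signal need not belong to the class or be close to it.

Prediction of noisy individual sequences was introduced for binary data in [2], and competitive linear filtering was studied in [3], [4]. The difficulty in (2) is that $\mathcal S_p$ is not convex. For frequencies on a fixed grid, regret of order $p\ln n$ follows from exponential weighting with a sparsity prior [5], for which no polynomial-time implementation is known. Atomic norm methods give nearly optimal batch rates when the frequencies are separated [6]. Batch interpolation without separation, up to a constant approximation factor, is treated in [7]. Efficient online algorithms also compete with state-space predictors [8]–[10], including systems with inputs, which we do not consider. Their bounds depend on quantities such as eigenvector conditioning, Jordan block sizes or the stability margin of an observer. These quantities are unrestricted in (1).

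The closest work is the adaptive filtering theory of [11]–[14], from which we take the idea of fitting a long filter with a small spectral $l_1$ norm. In particular, Ostrovskii [14] estimates a solution of (1) in Gaussian noise, in polynomial time, with error nearly linear in $p$. That estimator uses two-sided filters and the complete record. The prediction bounds in this theory use one-sided filters and grow faster with $p$. This is unavoidable for filters that reproduce a recurrence exactly: an $m$-tap filter that extrapolates all polynomials of degree below $p$ has squared norm at least about $p^2/m$ for large $m$. To our knowledge, a polynomial-time sequential bound nearly linear in $p$ was not known even for $x\in\mathcal S_p$.

Our proof has three parts. First, any bounded observation sequence splits into a solution of a recurrence and a residual with no large spectral peak. Second, the former can be reproduced, with negligible error, by a strictly causal filter whose spectral norms are nearly linear in the order. Third, the regressors for this filter split into a low-rank part and a uniformly small part, which a regularized least squares algorithm can exploit without identifying either. The decomposition is chosen so that the error removed by its recurrent part pays for the cost of learning that part. This gives the leading constant one in (2).

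Section II presents the algorithm and treats fixed recurrences, switching recurrences, and linear predictors that see the clean past, in that order. Section III gives lower bounds, and Section IV concludes.

## II. Prediction of Recurrent Signals Under Noise

Let $A_y\triangleq A_x+A_z$. This is the only quantity that the algorithm needs to know. We describe the algorithm for $A_y=1$, and the general case follows by scaling. The constants in $O(\cdot)$ below are universal.

We write $|\cdot|_\alpha$ for the $l_\alpha$ norm of a vector, a finite sequence, or the coefficients of a polynomial. A polynomial $a(\zeta)=\sum_k a_k\zeta^k$ acts on sequences by $(a*g)[t]=\sum_k a_kg[t-k]$. Vectors in $\mathbb R^N$ are indexed by $0,\ldots,N-1$, and $\boldsymbol e_k$ is the $k$th unit vector. The discrete Fourier and Hartley matrices are

$$\mathcal F_{jk}=e^{-2\pi ijk/N},\qquad H_{jk}=\cos(2\pi jk/N)+\sin(2\pi jk/N).$$

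The matrix $H$ is symmetric, $H^2=N\,\mathrm{Id}$, and $|(H\boldsymbol v)_j|\le\sqrt2\,|(\mathcal F\boldsymbol v)_j|$ for real $\boldsymbol v$.

### A. Linear Recurrence Class

A dyadic interval is a set $I=\{jM+1,\ldots,(j+1)M\}$, where $j\ge0$ and $M$ is a power of two. There is one constituent predictor for each triple $\nu=(I,\gamma,R)$, where $I$ is dyadic with $j\ge1$ and $\gamma,R\in\{1,2,4,\ldots,M\}$. It is active only during $I$.

Fix $\nu$, and put $t_0=\min I$ and $N=2M$. For $t\in I$, let $\boldsymbol y_t\in\mathbb R^N$ have $k$th entry $y[t-k]$ for $1\le k\le M$, and zeros elsewhere. We use the same notation for other sequences. The regressor is

$$\boldsymbol u[t]\triangleq\left(\frac1N H\boldsymbol y_t,\ \frac{\gamma}{\sqrt N}H\boldsymbol e_{t-t_0+M}\right)\in\mathbb R^{4M}. \tag{3}$$

Its first half is a sliding transform of the past observations, and its second half consists of fixed sinusoids. With $\beta=2\ln(4M)$ and $\alpha=\beta/(\beta-1)\in(1,2]$, let $\boldsymbol\theta[t]$ minimize the convex function

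$$G_t(\boldsymbol\theta)\triangleq\gamma|\boldsymbol\theta|_2^2+\frac\gamma R|\boldsymbol\theta|_\alpha^2+\sum_{k=t_0}^{t-1}(y[k]-\boldsymbol\theta^T\boldsymbol u[k])^2+(\boldsymbol\theta^T\boldsymbol u[t])^2. \tag{4}$$

The constituent prediction $\tilde x_\nu[t]$ is $\boldsymbol\theta[t]^T\boldsymbol u[t]$ clipped to $[-1,1]$. This is the forecaster of [15], [16] with an additional penalty.

We combine the active constituents by the specialist rule of [17], using dyadic intervals as in [18]. Set $\hat x_y[1]=0$ and, for $t\ge2$,

$$\hat x_y[t]\triangleq\frac{\sum_{\nu:\,t\in I}\mu_\nu[t]\,\tilde x_\nu[t]}{\sum_{\nu:\,t\in I}\mu_\nu[t]}, \tag{5}$$

where

$$\mu_\nu[t]\triangleq(\max I)^{-5}\exp\Bigg(\frac18\sum_{k\in I,\,k<t}\Big\{(y[k]-\hat x_y[k])^2-(y[k]-\tilde x_\nu[k])^2\Big\}\Bigg).$$

The algorithm does not depend on $n$, $p$ or the noise distribution.

**Theorem 1:** Let $|x[t]|\le A_x$, and let $z[t]$ be i.i.d. with zero mean and $|z[t]|\le A_z$. There is a universal constant $c$ such that the following holds for all $n\ge3$, all intervals $T\subseteq\{1,\ldots,n\}$, all $p\ge1$ and all $f\in\mathcal S_p(T)$. For every realization of the noise,

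$$\sum_{t\in T}(y[t]-\hat x_y[t])^2\le\sum_{t\in T}(y[t]-f[t])^2+cA_y^2\,p\ln^9n. \tag{6}$$

With respect to the clean signal,

$$E\sum_{t\in T}(x[t]-\hat x_y[t])^2\le\sum_{t\in T}(x[t]-f[t])^2+cA_y^2\,p\ln^9n, \tag{7}$$

and, for any $\epsilon,\delta\in(0,1)$, with probability at least $1-\delta$,

$$\sum_{t\in T}(x[t]-\hat x_y[t])^2\le(1+\epsilon)\sum_{t\in T}(x[t]-f[t])^2+2cA_y^2\,p\ln^9n+\frac{18A_z^2}{\epsilon}\ln\frac1\delta. \tag{8}$$

These guarantees hold for an implementation that computes $\hat x_y[t]$ with a number of operations polynomial in $t$.

The competitor $f$ may be chosen with full knowledge of the clean signal. For example, let $X_j$ be the unitary Fourier coefficients of $x[1],\ldots,x[n]$, and put $\Theta=cA_y^2\ln^9n$. Taking $f$ to be the sum of the components with $|X_j|^2>\Theta$ gives

$$E\sum_{t=1}^n(x[t]-\hat x_y[t])^2\le\Theta+\sum_j\min(|X_j|^2,\Theta).$$

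This has the form of the ideal thresholding risk of [19], and it is attained here before each sample is seen. For comparison, every circular convolution filter has risk at least $\frac12\sum_j\min(|X_j|^2,\sigma_z^2)$, even if it is noncausal and tuned to $x$.

*Proof of Theorem 1:* The main task is the deterministic bound (6). Take $A_y=1$, fix $T$, and write $\Lambda=\ln n\ge1$. Norms of sequences are taken over $T$. For a dyadic interval $I$ of length $M$, let $I^+$ be $I$ extended by $M$ samples on each side. We use three lemmas.

The first is an energy-increment decomposition, in the spirit of weak regularity lemmas [20].

**Lemma 1:** For every $\tau\ge1$, there are $q\ge1$ and $g\in\mathcal S_q(T)$ such that $r=y-g$ satisfies $|r|_2^2\le n$ and

$$|r|_2^2+\tau q\le|y-f|_2^2+\tau(p+1)\qquad\text{for all }p\ge1,\ f\in\mathcal S_p(T). \tag{9}$$

Moreover, let $D\ge2$ be an integer, and let $J$ be an interval within the first $D$ or the last $D$ samples of $T$. Then, for all real $\omega$,

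$$\Big|\sum_{t\in J}r[t]e^{i\omega t}\Big|\le e(1+\ln D)\sqrt{3\tau D}. \tag{10}$$

*Proof:* Give each pair $(q,g)$, with $q\ge1$ and $g\in\mathcal S_q(T)$, the cost $|y-g|_2^2+\tau q$. Choose a pair whose cost is within $\tau$ of the infimum and is no larger than the cost of $(1,0)$. This gives (9) and $|r|_2^2\le n$.

Multiplying recurrence polynomials shows that $\mathcal S_q(T)+\mathcal S_2(T)\subseteq\mathcal S_{q+2}(T)$. Adding the best multiple of any $h\in\mathcal S_2(T)$ to $g$ cannot reduce the cost by more than $\tau$. Hence $(\sum_t r[t]h[t])^2\le3\tau|h|_2^2$. Apply this to $h[t]=\mathrm{Re}(e^{i\varphi}\zeta^t)$ and optimize the phase $\varphi$. For every complex $\zeta\ne0$, we obtain

$$\Big|\sum_{t\in T}r[t]\zeta^t\Big|^2\le3\tau\sum_{t\in T}|\zeta|^{2t}. \tag{11}$$

This family of inequalities is invariant under shifts and reversal of time. We may therefore assume that $\min T=0$ and $J\subseteq\{0,\ldots,D-1\}$.

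Let $P(\zeta)=\sum_{t\in T}r[t]\zeta^t$ and $\rho=e^{-1/D}$. Since $(1-\rho^2)^{-1}\le1+D/2\le D$, (11) gives $|P|\le\sqrt{3\tau D}$ on $|\zeta|=\rho$. By Fourier inversion,

$$\sum_{t\in J}r[t]e^{i\omega t}=\frac1{2\pi}\int_{-\pi}^{\pi}P(\rho e^{i(\omega+\varphi)})\sum_{t\in J}\rho^{-t}e^{-i\varphi t}\,d\varphi.$$

The inner geometric sum has modulus at most $e\min(D,\pi/|\varphi|)$. The average of this bound over $\varphi$ is $e(1+\ln D)$, which proves (10). □

The second lemma constructs the causal filter. It avoids the $p^2$ obstruction described in Section I by reproducing one solution approximately, at a distance from the ends of an interval on which its energy is bounded.

**Lemma 2:** Let $g\in\mathcal S_q(T)$, with $q\ge1$ and $|g|_2^2\le4n$. Let $I$ be dyadic, with $I^+\subseteq T$ and length $M\ge4000q\Lambda^2$. There is $\boldsymbol\phi\in\mathbb R^{2M}$, supported on $\{1,\ldots,M\}$, such that

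$$\max_{t\in I}|g[t]-\boldsymbol\phi^T\boldsymbol g_t|\le\frac1n,\qquad|\mathcal F\boldsymbol\phi|_\infty\le16,\qquad|\mathcal F\boldsymbol\phi|_1=O(q\Lambda^2). \tag{12}$$

*Proof:* We first find a filter with small $l_2$ norm. Put $m=\lfloor M/(16\Lambda)\rfloor\ge1$ and $\delta_0=1/(15n^2)$. Let $\Gamma$ be the sum of the outer products of all windows $(g[t],\ldots,g[t+m])$ contained in $T$. By the recurrence, these windows span a space of dimension at most $q$. Also, $\operatorname{tr}\Gamma\le4n^2$. Thus $Q=\mathrm{Id}+\Gamma/\delta_0^2$ satisfies

$$\ln\det Q\le q\ln(1+900n^6)\le13q\Lambda.$$

By the Cholesky factorization, $\det Q=\prod_{k=0}^md_k$, where

$$d_k=\min\{\boldsymbol a^TQ\boldsymbol a:\ a_k=1,\ a_j=0\text{ for }j>k\}.$$

Some $k$ therefore has $\ln d_k\le208q\Lambda^2/M$, and hence $d_k-1\le416q\Lambda^2/M<1$. Using its minimizer, define $1-\chi(\zeta)=\sum_{j=0}^ka_{k-j}\zeta^j$. Then $\chi(0)=0$, $\deg\chi\le m$, and

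$$d_k=1+|\chi|_2^2+\delta_0^{-2}\sum_{t:\ t,\,t+m\in T}\big(((1-\chi)*g)[t+k]\big)^2.$$

It follows that

$$|\chi|_2^2\le\frac{416q\Lambda^2}{M},\qquad|((1-\chi)*g)[t]|\le\delta_0\quad\text{whenever }t-m,\ t+m\in T. \tag{13}$$

Next we bound the gain, using a standard analytic cutoff from the theory of Hardy spaces. Let $\eta$ be the mean of $|\chi|^2$ on the circle $|\zeta|=e^{1/m}$. Then $\eta\le e^2|\chi|_2^2\le1$. On this circle $|\chi|^2$ is a cosine polynomial, so it equals $\mathrm{Re}\,F$ for a real polynomial $F$ with $F(0)=\eta$. By the minimum principle, $\mathrm{Re}\,F\ge0$ on the enclosed disc. Define

$$B=\frac{1+\eta}{1+F},\qquad\psi=1-(1-\chi)B=\frac{F}{1+F}-\frac{\eta}{1+F}+\frac{(1+\eta)\chi}{1+F}. \tag{14}$$

Both functions are analytic on the closed disc, with $B(0)=1$ and $|B|\le2$.

On the circle, $|1+F|\ge\max(|F|,1+|\chi|^2)$, so each of the three terms of $\psi$ has modulus at most one. Furthermore,

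$$\left|\frac F{1+F}\right|^2\le\mathrm{Re}\,\frac F{1+F},$$

and the right side has mean $\eta/(1+\eta)$. Thus $|\psi|\le3$ on the circle, and its root mean square there is at most $\sqrt\eta+\eta+2\sqrt\eta\le4\sqrt\eta$. By analyticity, both bounds also hold on the unit circle.

Now let $B_0$ be the Taylor polynomial of $B$ of degree $M/4$, and set $\psi_0=1-(1-\chi)B_0$. On the unit circle, Cauchy's estimates give

$$|B-B_0|\le\sum_{j>M/4}2e^{-j/m}\le2mn^{-4}.$$

Since $|1-\chi|\le2\sqrt m$ there, we get $|\psi-\psi_0|\le1/n$. Consequently, $|B_0|\le3$ and $|\psi_0|\le4$ on the unit circle, and

$$\psi_0(0)=0,\qquad\deg\psi_0\le M/2,\qquad|\psi_0|_2^2\le32\eta+2n^{-2}=O(q\Lambda^2/M).$$

Finally, we square the filter, a device from [12], [13]. Let $\boldsymbol\phi$ be the coefficient vector of $\psi_0^2$. Then $|\mathcal F\boldsymbol\phi|_\infty\le16$, and Parseval's identity gives $|\mathcal F\boldsymbol\phi|_1=2M|\psi_0|_2^2=O(q\Lambda^2)$. For the remaining bound in (12), write

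$$1-\psi_0^2=\big[(1+\psi_0)B_0\big](1-\chi).$$

The bracketed polynomial has degree at most $3M/4$ and modulus at most $15$ on the unit circle. Its coefficients therefore have $l_1$ norm at most $15n$. For $t\in I$, (13) applies at all of the times $t-3M/4,\ldots,t$, because $I^+\subseteq T$ and $m\le M/16$. Hence $|((1-\psi_0^2)*g)[t]|\le15n\delta_0=1/n$. □

The third lemma analyzes (4). Its telescoping step is the usual one for this forecaster; see [21]. The decomposition in its hypothesis is not known to the algorithm.

**Lemma 3:** Fix $\nu=(I,\gamma,R)$. Suppose that $\boldsymbol u[t]=\boldsymbol s[t]+\boldsymbol v[t]$ on $I$, where the $\boldsymbol s[t]$ span a space of dimension at most $q$, and

$$\sum_{t\in I}|\boldsymbol s[t]|_2^2\le2n,\qquad\sum_{t\in I}|\boldsymbol v[t]|_\infty^2\le\gamma^2,\qquad\sum_{t\in I}(\boldsymbol d^T\boldsymbol v[t])^2\le2\gamma^2|\boldsymbol d|_2^2 \tag{15}$$

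for all $\boldsymbol d$. Then, for every $\boldsymbol\theta$,

$$\sum_{t\in I}\Big\{(y[t]-\tilde x_\nu[t])^2-(y[t]-\boldsymbol\theta^T\boldsymbol u[t])^2\Big\}\le\gamma\left(|\boldsymbol\theta|_2^2+\frac{|\boldsymbol\theta|_1^2}{R}+2e\beta R+10q\ln(1+2n)\right). \tag{16}$$

*Proof:* For $1<\alpha\le2$, the function $|\cdot|_\alpha^2$ exceeds its tangent approximation, at displacement $\boldsymbol d$, by at least $(\alpha-1)|\boldsymbol d|_\alpha^2$ [22]. Since $\alpha-1\ge1/\beta$, we have $G_t(\boldsymbol\theta[t]+\boldsymbol d)\ge G_t(\boldsymbol\theta[t])+\|\boldsymbol d\|_t^2$, where

$$\|\boldsymbol d\|_t^2\triangleq\gamma|\boldsymbol d|_2^2+\frac{\gamma}{\beta R}|\boldsymbol d|_\alpha^2+\sum_{k=t_0}^t(\boldsymbol d^T\boldsymbol u[k])^2.$$

Let $\kappa_t=\sup_{\boldsymbol d\neq0}(\boldsymbol d^T\boldsymbol u[t])^2/\|\boldsymbol d\|_t^2$, and define

$$V_t=\min_{\boldsymbol\theta}\Big\{\gamma|\boldsymbol\theta|_2^2+\frac\gamma R|\boldsymbol\theta|_\alpha^2+\sum_{k=t_0}^t(y[k]-\boldsymbol\theta^T\boldsymbol u[k])^2\Big\},\qquad V_{t_0-1}=0.$$

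The function in braces is $G_t(\boldsymbol\theta)-2y[t]\boldsymbol\theta^T\boldsymbol u[t]+y[t]^2$. Also, $G_t(\boldsymbol\theta[t])\ge V_{t-1}+(\boldsymbol\theta[t]^T\boldsymbol u[t])^2$. Therefore,

$$\begin{aligned}V_t&\ge V_{t-1}+(y[t]-\boldsymbol\theta[t]^T\boldsymbol u[t])^2+\min_{\boldsymbol d}\big\{\|\boldsymbol d\|_t^2-2y[t]\boldsymbol d^T\boldsymbol u[t]\big\}\\&\ge V_{t-1}+(y[t]-\tilde x_\nu[t])^2-\kappa_t,\end{aligned}$$

where we used $|y[t]|\le1$. Summing over $I$ bounds the left side of (16) by $\gamma|\boldsymbol\theta|_2^2+\gamma|\boldsymbol\theta|_1^2/R+\sum_t\kappa_t$.

We estimate the two parts of $\boldsymbol d^T\boldsymbol u[t]$ separately. By Hölder's inequality and $(4M)^{2/\beta}=e$,

$$(\boldsymbol d^T\boldsymbol v[t])^2\le e|\boldsymbol d|_\alpha^2|\boldsymbol v[t]|_\infty^2\le\frac{e\beta R}{\gamma}|\boldsymbol v[t]|_\infty^2\,\|\boldsymbol d\|_t^2.$$

Let $S_t=\mathrm{Id}+\sum_{k=t_0}^t\boldsymbol s[k]\boldsymbol s[k]^T$. By (15) and $\gamma\ge1$,

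$$\boldsymbol d^TS_t\boldsymbol d\le(1+4\gamma^2)|\boldsymbol d|_2^2+2\sum_{k=t_0}^t(\boldsymbol d^T\boldsymbol u[k])^2\le5\gamma\|\boldsymbol d\|_t^2.$$

The Cauchy–Schwarz inequality now gives

$$\kappa_t\le\frac{2e\beta R}{\gamma}|\boldsymbol v[t]|_\infty^2+10\gamma\,\boldsymbol s[t]^TS_t^{-1}\boldsymbol s[t].$$

Finally,

$$\boldsymbol s[t]^TS_t^{-1}\boldsymbol s[t]=1-\frac{\det S_{t-1}}{\det S_t}\le\ln\frac{\det S_t}{\det S_{t-1}}.$$

These terms sum to at most $q\ln(1+2n)$ by the rank and energy assumptions. Together with (15), this proves (16). □

We now prove (6). Take $q,g,r$ from Lemma 1, with $\tau$ to be chosen at the end. Note that $|g|_2\le|y|_2+|r|_2\le2\sqrt n$.

*Partition of $T$.* Consider the maximal dyadic intervals $I$ with $I^+\subseteq T$. They partition $T$, apart from its endpoints. If such an interval has length $M$, the extension of its parent has length $6M$, contains $I^+$, and is not contained in $T$. Hence $I^+$ lies within the first or the last $6M$ samples of $T$. There are thus at most $12$ intervals of each length, and $O(\Lambda)$ in total.

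Let $\gamma$ and $R$ be the smallest powers of two with $\gamma\ge23\Lambda\sqrt\tau$ and $R\ge q\Lambda^{3/2}$. For each interval of the partition, (10) with $D=6M\le2n$ and $N=2M$ gives

$$\Big|\sum_{t\in J}r[t]e^{i\omega t}\Big|\le\gamma\sqrt N\qquad\text{for all intervals }J\subseteq I^+\text{ and all }\omega. \tag{17}$$

We claim that

$$\sum_{t\in I}(y[t]-\hat x_y[t])^2\le\sum_{t\in I}r[t]^2+O(q\Lambda^{7/2}\sqrt\tau). \tag{18}$$

If $M<\max(\gamma,R,4000q\Lambda^2)$, this holds because the left side is at most $4M$. Otherwise $\nu=(I,\gamma,R)$ is one of the constituents and Lemma 2 applies. We treat this case next.

*The regressors.* Split (3) as

$$\boldsymbol s[t]=\Big(\frac1NH\boldsymbol g_t,\ \boldsymbol 0\Big),\qquad\boldsymbol v[t]=\Big(\frac1NH\boldsymbol r_t,\ \frac\gamma{\sqrt N}H\boldsymbol e_{t-t_0+M}\Big).$$

The $\boldsymbol s[t]$ span at most $q$ dimensions, and $|\boldsymbol s[t]|_2^2\le4n/N$. By (17), $|\boldsymbol v[t]|_\infty^2\le2\gamma^2/N$. This gives the first two conditions in (15).

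For the third, let $\bar{\boldsymbol r}=(r[t_0-M],\ldots,r[t_0+M-1])$. By (17), $|\mathcal F\bar{\boldsymbol r}|_\infty\le\gamma\sqrt N$. If $\boldsymbol\xi$ is supported on $\{1,\ldots,M\}$, then

$$\boldsymbol\xi^T\boldsymbol r_t=(\boldsymbol\xi\circledast\bar{\boldsymbol r})_{t-t_0+M},\qquad t\in I, \tag{19}$$

where $\circledast$ denotes circular convolution. Hence $\sum_{t\in I}(\boldsymbol\xi^T\boldsymbol r_t)^2\le\gamma^2N|\boldsymbol\xi|_2^2$.

Given $\boldsymbol d=(\boldsymbol d_1,\boldsymbol d_2)$, take $\boldsymbol\xi$ to be the restriction of $H\boldsymbol d_1/N$ to $\{1,\ldots,M\}$. Then the contribution of the first half to the sequence $\boldsymbol d^T\boldsymbol v[t]$ has $l_2$ norm at most $\gamma|\boldsymbol d_1|_2$. That of the second half has norm at most $\gamma|\boldsymbol d_2|_2$, since $H/\sqrt N$ is orthogonal. The third condition follows.

*The comparison vector.* Take $\boldsymbol\phi$ from Lemma 2, and set

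$$\boldsymbol b=-\boldsymbol\phi\circledast\bar{\boldsymbol r},\qquad\boldsymbol\theta=\Big(H\boldsymbol\phi,\ \frac{H\boldsymbol b}{\gamma\sqrt N}\Big).$$

By (19), the fixed sinusoids cancel the filtered residual exactly:

$$\boldsymbol\theta^T\boldsymbol u[t]=\boldsymbol\phi^T\boldsymbol y_t+b_{t-t_0+M}=\boldsymbol\phi^T\boldsymbol g_t.$$

This differs from $g[t]$ by at most $1/n$. Since $|r|_1\le n$,

$$\sum_{t\in I}(y[t]-\boldsymbol\theta^T\boldsymbol u[t])^2\le\sum_{t\in I}r[t]^2+3.$$

In each half of $\boldsymbol\theta$, the $j$th entry has modulus at most $\sqrt2\,|(\mathcal F\boldsymbol\phi)_j|$. By (12), both $|\boldsymbol\theta|_1$ and $|\boldsymbol\theta|_2^2$ are $O(q\Lambda^2)$. The right side of (16) is therefore $O(\gamma q\Lambda^{5/2})=O(q\Lambda^{7/2}\sqrt\tau)$. This proves (18) with $\tilde x_\nu$ in place of $\hat x_y$.

*The mixture.* For $|y|\le1$, the function $a\mapsto\exp(-(y-a)^2/8)$ is concave on $[-1,1]$. By (5) and Jensen's inequality, an update cannot increase the total weight of the active constituents, and the other weights do not change. At most $k^3$ constituents have $\max I=k$, so the initial total weight is at most $\sum_kk^{-2}<2$. Every weight thus stays below $2$. It follows that the loss of $\hat x_y$ on $I$ exceeds that of $\tilde x_\nu$ by at most $8\ln(2n^5)$. This proves (18).

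*Choice of $\tau$.* Sum (18) over the partition, and add at most $8$ for the endpoints. For a universal $c_0\ge1$, which does not depend on $\tau$,

$$\sum_{t\in T}(y[t]-\hat x_y[t])^2\le|r|_2^2+c_0\,q\,\Lambda^{9/2}\sqrt\tau.$$

The learning cost per unit of order grows as $\sqrt\tau$, while (9) allows a cost of $\tau$. With $\tau=c_0^2\Lambda^9$, the right side equals $|r|_2^2+\tau q$, which is at most $|y-f|_2^2+2\tau p$. This proves (6) with $c=2c_0^2$.

*Computation.* At time $t$, at most $(1+\log_2t)^3$ constituents are active, and each has $M<t$. The minimizer of (4) lies in the Euclidean ball of radius $\sqrt M$. Moreover, $G_t(\boldsymbol\theta)-\min G_t\ge|\boldsymbol\theta-\boldsymbol\theta[t]|_2^2$ and $|\boldsymbol u[t]|_2^2\le1+M^2$. The ellipsoid method therefore finds $\tilde x_\nu[t]$ to within $1/M$ using polynomially many arithmetic operations and evaluations of elementary functions. These errors add at most $4$ to the loss on $I$, which is absorbed in (18).

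*The clean signal.* Return to general $A_y$. As in [1], with $\Delta[t]=\hat x_y[t]-f[t]$,

$$|x-\hat x_y|_2^2-|x-f|_2^2=|y-\hat x_y|_2^2-|y-f|_2^2+2\sum_{t\in T}z[t]\Delta[t]. \tag{20}$$

Since $z[t]$ is independent of $\Delta[t]$, the last sum has zero mean, and (7) follows.

For (8), apply Hoeffding's lemma at each time, conditionally on the past, and then Markov's inequality. For any $\lambda>0$, with probability at least $1-\delta$,

$$2\sum_{t\in T}z[t]\Delta[t]\le2\lambda A_z^2|\Delta|_2^2+\frac1\lambda\ln\frac1\delta.$$

Use $|\Delta|_2^2\le2|x-\hat x_y|_2^2+2|x-f|_2^2$ and $\lambda=\epsilon/(12A_z^2)$ in (20). Since $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$ and $1/(1-\epsilon/3)\le3/2$, rearranging gives (8). □

### B. Switching Recurrences

We next allow the competitor to change its recurrence. It divides $\{1,\ldots,n\}$ into consecutive intervals $T_1,\ldots,T_K$, and chooses a new order, new coefficients and new initial values on each. The algorithm remains (5).

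**Theorem 2:** Under the assumptions of Theorem 1, for every such partition and all $f_k\in\mathcal S_{p_k}(T_k)$, $p_k\ge1$,

$$E\sum_{t=1}^n(x[t]-\hat x_y[t])^2\le\sum_{k=1}^K\sum_{t\in T_k}(x[t]-f_k[t])^2+cA_y^2\Big(\sum_{k=1}^Kp_k\Big)\ln^9n. \tag{21}$$

The bound (8) also holds on $\{1,\ldots,n\}$ for the concatenation of the $f_k$, with $p$ replaced by $\sum_kp_k$.

The regret thus depends on the competitor only through its total order. The algorithm is not told the number of segments, their positions or their orders.

*Proof of Theorem 2:* Sum (6) over $T_1,\ldots,T_K$. The identity (20), and the argument following it, hold for any deterministic sequence $f$. Applying them to the concatenation gives both statements. □

### C. Linear Prediction From the Clean Past

Our last competitor is a linear predictor that receives the clean samples. For $1\le p<n$, its least accumulated error is

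$$L_p(x)\triangleq\min_{\boldsymbol w\in\mathbb R^p}\sum_{t=p+1}^n\Big(x[t]-\sum_{k=1}^pw_kx[t-k]\Big)^2.$$

The next result converts this error into a guarantee for prediction from the noisy samples.

**Theorem 3:** Under the assumptions of Theorem 1, there is a universal constant $c'$ such that, for all $1\le p<n$,

$$E\sum_{t=1}^n(x[t]-\hat x_y[t])^2\le c'A_y^2\left[p+n\left(\frac{L_p(x)}{nA_y^2}\right)^{\frac1{2p+1}}\right]\ln^9n. \tag{22}$$

The exponent $1/(2p+1)$ is familiar from nonparametric regression and from denoising under unknown differential inequalities [11]. Here it is attained sequentially, for all orders at once, with a constant independent of the order.

*Proof of Theorem 3:* Write $L=L_p(x)$. If $L=0$, apply (7) with $f=x$. Otherwise, set $\vartheta=(L/(nA_y^2))^{1/(2p+1)}$. Let $\boldsymbol w$ attain the minimum, and put $a(\zeta)=1-\sum_kw_k\zeta^k$. Define $\varepsilon[t]=(a*x)[t]$ for $p<t\le n$, and $\varepsilon[t]=0$ for $1\le t\le p$. Expand

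$$\varepsilon[t]=\sum_{j=0}^{n-1}b_j\zeta_j^t,\qquad\zeta_j=e^{2\pi ij/n}.$$

Let $U=\{j:|a(\zeta_j^{-1})|<\vartheta^p\}$, and define

$$h[t]=\sum_{j\notin U}\frac{b_j\zeta_j^t}{a(\zeta_j^{-1})},\qquad f=x-h.$$

The set $\{\zeta_j:j\in U\}$ is closed under conjugation, so $h$ is real. By Parseval's identity,

$$|x-f|_2^2\le L\vartheta^{-2p}=nA_y^2\vartheta.$$

For $t>p$ we have $(a*f)[t]=\sum_{j\in U}b_j\zeta_j^t$. This sequence is annihilated by the real polynomial $\prod_{j\in U}(1-\zeta_j\zeta)$. Hence $f\in\mathcal S_{p+|U|}(\{1,\ldots,n\})$.

It remains to bound $|U|$. Cartan's lemma [23] states that the set where a monic polynomial of degree $p$ has modulus below $\vartheta^p$ is covered by at most $p$ discs whose radii sum to at most $2e\vartheta$. Apply it to $\zeta^pa(\zeta^{-1})$. A disc of radius $\rho$ contains at most $1+n\rho$ of the points $\zeta_j$, so $|U|\le p+2en\vartheta$. Substituting this $f$ in (7) gives (22). □

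## III. Lower Bounds

We now show that only the logarithmic factors in (7), (21) and (22) can be improved in the worst case. The bounds apply to all sequential predictors, whatever their running time, even if the noise distribution is known.

**Theorem 4:** Let $A_x=A_z=A$, and let the noise have density $A^{-1}\cos^2(\pi u/(2A))$ on $[-A,A]$. Fix $1\le p<n$ and any sequential predictor $\hat x$. There is a signal $x\in\mathcal S_p(\{1,\ldots,n\})$, bounded by $A$, such that

$$E\sum_{t=1}^n(x[t]-\hat x[t])^2\ge\frac{A^2}{\pi^2}\,p\ln\Big(1+\frac np\Big). \tag{23}$$

For every $0<L\le nA^2$, there is also a signal bounded by $A$, with $L_p(x)\le L$, such that

$$E\sum_{t=1}^n(x[t]-\hat x[t])^2\ge\frac{4}{\pi^7}\,nA^2\Big(\frac L{nA^2}\Big)^{\frac1{2p+1}}. \tag{24}$$

The signal in (23) has $L_p(x)=0$. Theorems 3 and 4 therefore determine the minimax error over $\{x:L_p(x)\le L\}$ within a factor $O(\ln^9n)$, uniformly in $p$ and $L$. When $L/(nA^2)$ is a small constant, the right side of (24) exceeds $L$ by a constant multiple of $nA^2$. Thus (22) cannot be replaced by a bound of the form $L_p(x)+o(n)$.

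*Proof of Theorem 4:* Let $\pi_a$ denote the density $a^{-1}\cos^2(\pi u/(2a))$ on $[-a,a]$. Its Fisher information for location is $\pi^2/a^2$. We use the van Trees inequality [24]: if a scalar parameter has prior $\pi_a$, and the observations have Fisher information at most $J$, then every estimator has average square error at least $(J+\pi^2/a^2)^{-1}$. It suffices to prove each bound on average over a random signal.

For (23), draw $x[1],\ldots,x[p]$ independently from $\pi_A$, and extend the signal with period $p$. Before time $t$, the value $x[t]$ has been observed $\lceil t/p\rceil-1$ times, and the other observations are independent of it. The error at time $t$ is therefore at least $A^2/(\pi^2\lceil t/p\rceil)$. Now (23) follows from

$$\sum_{t=1}^n\frac1{\lceil t/p\rceil}\ge\sum_{t=1}^n\frac p{t+p-1}\ge p\ln\Big(1+\frac np\Big).$$

Independent copies of this construction on successive segments give the corresponding lower bound for Theorem 2.

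For (24), put $\ell=2\pi(nA^2/L)^{1/(2p+1)}$ and $a=A/\sqrt\ell$. Let $W(u)=(\sin(\pi u)/(\pi u))^2$. Poisson summation gives $\sum_{j\in\mathbb Z}W(u-j)=1$ and $\sum_{t\in\mathbb Z}W(t/\ell-j)=\ell$. Draw $\xi_j$ independently from $\pi_a$, and set

$$x[t]=\sum_{j=0}^{\lceil n/\ell\rceil}\xi_jW(t/\ell-j).$$

As a function of real $t$, this signal is bounded by $a\le A$ and has its spectrum in $[-2\pi/\ell,2\pi/\ell]$. By Bernstein's inequality, its $p$th derivative, and hence its $p$th difference, is bounded by $a(2\pi/\ell)^p$. The $p$th difference is the error of a $p$th-order linear predictor, so

$$L_p(x)\le na^2(2\pi/\ell)^{2p}\le L.$$

Fix $t$, and let $j$ be an integer nearest to $t/\ell$. Then $W(t/\ell-j)\ge4/\pi^2$. Reveal all $n$ observations and all coefficients except $\xi_j$. Since $W^2\le W$, the observations carry Fisher information at most $\pi^2\ell/A^2$ about $\xi_j$. The prior contributes the same amount. The error in estimating $x[t]$ is thus at least

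$$\frac{16}{\pi^4}\cdot\frac{A^2}{2\pi^2\ell}.$$

Summing over $t$ gives (24). □

## IV. Conclusion

A single polynomial-time algorithm, given only noisy samples and an amplitude bound, predicts every bounded individual signal nearly as well as the best solution of any linear recurrence chosen from the clean signal. Its regret is linear in the order up to logarithmic factors, which is optimal. The algorithm also follows switching recurrences, and it converts predictability from the clean past into predictability from the noisy past at nearly the minimax rate.

The results are theoretical, and we have not optimized the running time or the power of the logarithm. The gap between $\ln n$ in (23) and $\ln^9n$ in (7) remains open.
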